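\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\conv}{\mathop{\mathrm{conv}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\mindeg}{\mathop{\mathrm{mindeg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{game}{Game}
\newtheorem{example}{Example}

\title{\Large \bf Resilient System Design with an Unknown Surviving Actuator:\\ A Tverberg Theorem for Large Arrays}
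\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The designer of a resilient system seldom knows which actuators will be lost. Buci\'c, Ornik, and Topcu studied how to assign the inputs of a driftless system on $\ZZ^n$ to actuator settings when the lost actuators are known in advance. We ask for a design that works when an adversary sets all actuators but one, and chooses at every step which one is left. We prove that if every actuator has at least $n+1$ settings and the number of inputs is large in terms of $n$, then every input set has a design that keeps the state near some trajectory of constant velocity. The error is at most the diameter of the input set times a constant depending only on $n$. The number $n+1$ cannot be lowered, even if the surviving actuator is known. In geometric terms, any sufficiently large point set in $\RR^n$ can be placed in any array of the same size with all sides at least $n+1$ so that the convex hulls of all axis-parallel lines share a point. We derive this from a common strengthening of Tverberg's theorem for $(n+1)m$ points and the uncolored form of Pach's selection theorem. For velocity zero and large input sets, we give a minimal degree condition that is optimal up to a factor of $2+o(1)$ for $n\geq 2$.
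\end{abstract}

\section{Introduction}
\label{intro}

A system is designed before it is damaged or attacked. There are at least two reasons why its designer may not know which actuators will remain available:
\begin{enumerate}[(a)]
\item \textit{Unpredictable failures.} Any actuator may jam or behave erratically, and the roles of the others cannot be reassigned afterwards.
\item \textit{Moving attacks.} An intruder may hold different actuators at different times, and may choose them after seeing the design.
\end{enumerate}

Buci\'c, Ornik, and Topcu \cite{BOT} considered resilient design for the system $x(t+1)=x(t)+u(t)$ on $\ZZ^n$, where distinct actuator settings must produce distinct inputs. They fix the group of lost actuators. A design then amounts to a partition of the input set into $m$ classes, one for each joint setting of that group. They show that a safe partition exists if the initial state lies in a finite set $\hat S$ of safe states, each of which has at least $m\ln(m|\hat S|)$ moves into $\hat S$.

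We ask what happens if the group is not fixed. We take the most severe version of this question, in which just one of $p\geq 2$ actuators survives and the survivor may change at every step. A design is now a $p$-dimensional array of the $N$ inputs. Its axis-parallel lines form $p$ partitions, all of which must be safe together. Let $q$ be the least number of settings of an actuator, and let $m=N/q$. We prove the following.
\begin{enumerate}[(i)]
\item If $q\geq n+1$ and $N\geq N_0(n)$, every input set has a design that tracks some constant velocity, with error at most a constant $R(n)$ times the diameter of the input set (Theorem~\ref{main}). For $q\leq n$ this fails even with a known survivor (Proposition~\ref{few}). Thus, for large systems, not knowing the survivor costs no additional settings in the worst case.
\item If some finite set $\hat S$ has at least $(n+\varepsilon)m$ internal moves at every state and $N\geq N_0(n,\varepsilon)$, the velocity can be taken to be zero. The displacement then stays in $R(n,\varepsilon)\conv(\hat S-\hat S)$ (Theorem~\ref{zero}). For $n\geq 2$, the coefficient $n+\varepsilon$ cannot be replaced by any number below $n/2$ (Proposition~\ref{price}).
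\end{enumerate}

Result (i) rests on a geometric statement that holds for all $m$ (Theorem~\ref{band}). Any $(n+1)m$ points in $\RR^n$ can be written as a matrix with $n+1$ rows so that a single point lies in every simplex formed by taking one entry from each row, in columns at most $\beta m$ apart. Here $\beta>0$ depends only on $n$.

The closest earlier results are two classical theorems. Tverberg's theorem \cite{Tve66,BarSob18} gives a common point for the columns of such a matrix, and so for the lines of an array in one direction. Pach's selection theorem \cite{Pac98,KKPPT} gives the conclusion for one window of linearly many columns. It also allows the rows to be drawn from prescribed color classes, which our theorem does not. Geometric regularity lemmas \cite{FGLNP,Rub24} give many such windows, but leave a small fraction of the tuples uncontrolled, whereas for $q=n+1$ every input is needed on every line through it. Product Tverberg theorems \cite{HMMZ,Sim26} also involve arrays. There the array is given, and the conclusion concerns one family of disjoint parts. We know of no earlier result that makes all lines of an array intersect.

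On the control side, Bouvier and Ornik \cite{BouOrn20} design continuous-time systems that tolerate the loss of any group of actuators of a given size. Their input depends linearly on the settings, so a single survivor acts in only one direction. For a fixed design, our game is a balancing game of the kind studied in \cite{LPR16,BarLim25}.

Several of our tools are borrowed. The controller uses the linear dependence method of B\'ar\'any and Grinberg \cite{BarGri81}. We obtain clusters from simplicial partitions, as Rubin does \cite{Rub24}. Walking through a connected family of clusters is familiar from connected matchings \cite{Luc99} and bandwidth theorems \cite{BST09}. The step that lets us use every input is a joint fixed point for a centerpoint and a reweighting of the inputs. Its reweighting half follows the fixed-point approach to matrix scaling \cite{Men67}.

Section~\ref{probsta} states the problem, and Section~\ref{gam} gives a control policy for a fixed design. Section~\ref{arr} reduces the design problem to finding a matrix as above, which we call a band. Section~\ref{condit} proves that wide bands exist, and Section~\ref{des} derives results (i) and (ii). Section~\ref{exams} contains the examples that give the lower bounds.

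\textbf{Notation.} We write $[m]=\{1,\ldots,m\}$. A set or tuple of points \emph{captures} $c$ if its convex hull contains $c$. Nonempty sets $B_0,\ldots,B_n$ \emph{surround} $c$ if every tuple in $B_0\times\cdots\times B_n$ captures $c$. For a probability measure $\nu$ on a finite subset of $\RR^n$, the \emph{$\nu$-depth} of $c$ is the least measure of a closed halfspace containing $c$. A \emph{centerpoint} of $\nu$ is a point of $\nu$-depth at least $1/(n+1)$; one always exists \cite{Rad46}. A set is in \emph{general position} if every subset of at most $n+1$ points is affinely independent. The least out-degree of a directed graph $G$ is $\mindeg(G)$.

\section{Problem Statement}
\label{probsta}

We use the model of \cite{BOT}. The state evolves by
\begin{equation}
\label{dyn}
x(t+1)=x(t)+u(t),\qquad u(t)\in\cU,
\end{equation}
where $\cU\subseteq\ZZ^n$ is finite. There are $p\geq 2$ actuators, and actuator $k$ has the settings $\cA_k=\{0,\ldots,q_k-1\}$, where $q_k\geq 2$. Put $\cA=\cA_1\times\cdots\times\cA_p$. Redundancy is not allowed, so a \emph{design} is a bijection $u:\cA\to\cU$. We number the actuators so that $q_p$ is smallest, and write
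$$N=|\cU|=q_1\cdots q_p,\qquad q=q_p,\qquad m=N/q.$$
Note that $m\geq\sqrt N$.

A \emph{line} of actuator $k$ is a subset of $\cA$ obtained by fixing all coordinates except the $k$-th. It lists the choices left to the controller when only actuator $k$ obeys it.

{\em Unknown survivor control problem (USCP):}
Let $S\subseteq\RR^n$, $x(0)\in S$, and $c\in\RR^n$. Do there exist a design $u$ and a policy which, given any lines $\ell(0),\ldots,\ell(t)$, selects $a(t)\in\ell(t)$, such that the solution of \eqref{dyn} with inputs $u(a(t))$ satisfies $x(t)-tc\in S$ for all $t\geq 0$?

We call $c$ the \emph{velocity}. For $c=0$ the objective is that of \cite{BOT}, and a solution of the USCP solves their free partition control problem (FPCP) for each of the $p$ possible survivors. For $c\neq 0$ the safe set moves uniformly. Equivalently, the designer may add a constant offset $-c$ to all inputs.

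\begin{example}
\label{exrun}
Let $n=p=2$, $q_1=q_2=3$, $\cU=\{-1,0,1\}^2$, and $x(0)=c=0$. We reduce integers modulo $3$ to $\{-1,0,1\}$.

In the design $u(a)=(a_2,a_1+a_2)$, the inputs on each line of actuator $2$ sum to zero. If that actuator survives, the controller keeps the state bounded by cycling through the three settings, separately for each line. If actuator $1$ survives, however, the adversary holds $a_2=1$ and the state escapes.

In the design $u(a)=(a_1+a_2,a_1-a_2)$, all six lines have sum zero. Under the cycling policy, each line contributes a vector of max-norm at most $1$ to the state. Hence this design solves the USCP for $S=[-6,6]^2$.
\hfill $\square$
\end{example}

The second design depends on the algebraic structure of $\cU$, and the bound obtained from the cycling policy grows with the number of lines. Our aim is to avoid both limitations.

\section{Game Formulation}
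\label{gam}

Once the design is chosen, the USCP asks whether Player~2 wins the following game.

\begin{game}
\label{gm}
Fix $u$, $S$, $x(0)$, and $c$. In round $t$, Player~1 names a line $\ell$, Player~2 answers with $a\in\ell$, and $x(t+1)=x(t)+u(a)$. Player~2 wins if $x(t)-tc\in S$ for all $t$.
\end{game}

The next proposition bounds the state in terms of the number of groups into which the lines can be sorted, however many lines each group contains.

\begin{proposition}
\label{policy}
The following hold for Game~\ref{gm}.
\begin{enumerate}[(a)]
\item If $u(\ell)$ does not capture $c$ for some line $\ell$, then Player~1 wins for every bounded $S$ by always naming $\ell$.
\item Suppose that we are given $k$ tuples $(B_0,\ldots,B_n)$, each consisting of disjoint subsets of $Y\subseteq\cU$ that surround $c$. Suppose that for every line $\ell$, the set $u(\ell)$ meets all $n+1$ sets of one of the tuples. Then Player~2 wins for $S=x(0)+k(n+1)(\conv Y-c)$.
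\end{enumerate}
\end{proposition}
\begin{proof}
In (a), some linear functional is positive on the finite set $u(\ell)-c$. Its value on $x(t)-tc$ tends to infinity.

For (b), Player~2 keeps, separately for each tuple, weights $\lambda_b\geq 0$ on $B_0\cup\cdots\cup B_n$, initially zero. Each $B_i$ will have total weight at most $1$, and the sum of $\lambda_b(b-c)$ over all tuples and all $b$ will equal $x(t)-x(0)-tc$. Since $c\in\conv Y$, this implies the claim.

Given $\ell$, consider a tuple all of whose sets meet $u(\ell)$. Suppose that every $B_i$ contains a point $b_i$ of positive weight. There are convex coefficients $\alpha_i$ with $\sum_i\alpha_i(b_i-c)=0$. Subtract from the weights of the $b_i$ the largest multiple of $(\alpha_i)$ that leaves them nonnegative. This preserves both conditions and makes one more weight zero. After finitely many repetitions some $B_i$ has weight zero. Player~2 plays $a\in\ell$ with $u(a)\in B_i$ and gives $u(a)$ weight $1$.
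\end{proof}

\section{Band Arrangement Problem}
\label{arr}

We now replace the $p$-dimensional array by a structure that does not depend on $p$. A \emph{band of length $m$ and width $b$ around $c$} is a matrix of distinct points $v_{i,j}\in\RR^n$, $0\leq i\leq n$, $j\in[m]$, such that
$$c\in\conv\{v_{0,j_0},\ldots,v_{n,j_n}\}$$
whenever $\max_i j_i-\min_i j_i\leq b$.

\begin{theorem}
\label{reduce}
For all $n$ and $\beta\in(0,1]$ there is $N_0$ with the following property. Let $N\geq N_0$ and $q\geq n+1$, and let $Y\subseteq\cU$ contain a band of length $m$ and width $\beta m$ around $c$. Then the USCP has a solution with velocity $c$ and
$$S=x(0)+(n+1)\lceil 2/\beta\rceil(\conv Y-c).$$
\end{theorem}
\begin{proof}
Let $\phi(s)=\min(s,q-s)$ for $0\leq s<q$, and $\phi(s)=s$ for $s\geq q$. Define the \emph{height} of $a'\in\cA'=\cA_1\times\cdots\times\cA_{p-1}$ as $\sum_{k<p}\phi(a_k)$.

If $a'$ is uniformly random, the variables $\phi(a_k)$ are independent. Each takes any given value with probability at most $\min(2/q_k,2/3)$. By the Kolmogorov--Rogozin inequality \cite{Rog61}, a sum of $p-1$ independent integer variables whose atoms are at most $2/3$ has atoms at most $C/\sqrt{p-1}$, for an absolute constant $C$. Hence any given height has probability at most
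$$\min\Big(\frac{2}{\max_{k<p}q_k},\frac{C}{\sqrt{p-1}}\Big).$$
As $N\leq(\max_{k<p}q_k)^p$, this is at most $\beta/(2n+2)$ once $N_0$ is large. Number the elements of $\cA'$ by $1,\ldots,m$ in order of nondecreasing height. Then any $n+1$ consecutive heights occupy at most $\beta m/2$ consecutive numbers.

Give $a=(a',a_p)\in\cA$ the \emph{color} $a_1+\cdots+a_p \bmod q$ and the number of $a'$. Every pair of a color and a number occurs exactly once. If $a$ has color $i\leq n$ and number $j$, put $u(a)=v_{i,j}$. Extend $u$ to a bijection arbitrarily.

Every line contains elements of colors $0,\ldots,n$ whose numbers differ by at most $\beta m/2$. For a line of actuator $p$, the numbers are equal. For a line of actuator $k<p$, take the elements of these colors with $a_k<q$. Their $k$-th coordinates are consecutive modulo $q$, so their heights differ by at most $n$.

These numbers therefore lie in one of the windows
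$$W_s=[m]\cap(s\beta m/2,\;s\beta m/2+\beta m],\quad 0\leq s<\lceil 2/\beta\rceil.$$
For each nonempty window, the sets $B_i=\{v_{i,j}~|~j\in W_s\}$ surround $c$. Proposition~\ref{policy}(b) finishes the proof.
\end{proof}

\section{Conditions for a Wide Band}
\label{condit}

In this section $m$ is any positive integer, $X\subseteq\RR^n$ is finite, and $\mu$ is the uniform probability measure on $X$. We begin with a standard fact.

\begin{lemma}
\label{sample}
For all $n$ and $\alpha>0$ there are $s(\alpha)\geq n+1$ and $\gamma(\alpha)>0$ such that the following holds whenever $c$ has $\nu$-depth at least $\alpha$. A tuple of $s(\alpha)$ independent $\nu$-random points captures $c$ with probability at least $1/2$, and a tuple of $n+1$ such points does so with probability at least $\gamma(\alpha)$.
\end{lemma}
\begin{proof}
By the $\varepsilon$-net theorem \cite{HauWel87}, a sample whose size $s$ depends only on $n$ and $\alpha$ meets every closed halfspace of measure at least $\alpha$ with probability at least $1/2$. Such a sample cannot be strictly separated from $c$, so it captures $c$. By Carath\'eodory's theorem, some $n+1$ of its entries do too. Thus we may take $\gamma=1/\big(2\binom{s}{n+1}\big)$.
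\end{proof}

Suppose that $X$ is partitioned into \emph{clusters}. A \emph{block} is a set of $n+1$ clusters, and a \emph{ridge} is a set of $n$ clusters. Two blocks are \emph{adjacent} if they share a ridge. A tuple has \emph{type} $T$, where $T$ is a block or a ridge, if it consists of exactly one point from each cluster of $T$. Let $C_T$ be the set of points surrounded by a block $T$. For a point $z$ and a ridge $\tau$, let $C_{z,\tau}$ be the set of points surrounded by $\{z\}$ and the clusters of $\tau$. These sets are compact, and may be empty. Finally, let $\cT(c)=\{T~|~c\in C_T\}$.

\begin{lemma}
\label{clusters}
For all $n$, $\alpha>0$, and $\zeta\in(0,1)$ there is $K$ with the following property. Every $X$ in general position that is large enough in terms of $n,\alpha,\zeta$ has a partition into clusters of size at least $|X|/K$ such that:
\begin{enumerate}[(a)]
\item For every $c$ of $\mu$-depth at least $\alpha$, there is a connected component $\cG(c)$ of $\cT(c)$ such that the tuples in $X^{n+1}$ that capture $c$ but have no type in $\cG(c)$ have $\mu^{n+1}$-measure at most $\zeta$.
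\item For all $c,z\in\RR^n$, the tuples $\by\in X^n$ for which $(z,\by)$ captures $c$, but $\by$ has no type $\tau$ with $c\in C_{z,\tau}$, have $\mu^n$-measure at most $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Implicit constants depend only on $n$ and $\alpha$. We use Matou\v{s}ek's partition theorem \cite{Mat92}. For $n\geq 2$ and $2\leq k<|X|$, it partitions $X$ into sets $A$ with $k\leq|A|<2k$, each contained in a relatively open, possibly unbounded simplex $\Delta_A$, so that every hyperplane meets without containing only $O((|X|/k)^{1-1/n})$ of the simplices.

Take $k=\lceil|X|/K\rceil>n$. By general position, each $\Delta_A$ is open. It therefore contains a compact polytope $P_A\supseteq A$ with $O(1)$ vertices. For $n=1$, use groups of consecutive points and $P_A=\conv A$ instead. For $v\in A$, write $P(v)=P_A$. Every cluster has measure $O(1/K)$. Hence, for a $\mu$-random $v$, any fixed hyperplane meets $P(v)$ with probability $O(K^{-1/n})$.

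Fix $c$ and translate it to $0$. Call a list of $n$ polytopes \emph{regular} if $\det(y_1,\ldots,y_n)$ has the same nonzero sign for all choices of one point $y_i$ from each. We claim that, for independent $\mu$-random $v_i$, the list $P(v_1),\ldots,P(v_n)$ is regular with probability $1-O(K^{-1/n})$, and that the same holds if $P(v_1)$ is replaced by $\{z\}$ for a fixed $z\neq 0$.

To see this, fix all polytopes except one random polytope. There are $O(1)$ ways to choose a vertex from each fixed polytope, and each choice spans a proper linear subspace. The remaining polytope misses all these subspaces with probability $1-O(K^{-1/n})$. Suppose that this happens for every random polytope in the list. Then every choice of $n$ vertices, one from each polytope, is linearly independent, because a dependence cannot involve $z$ alone. Moreover, changing one vertex does not change the sign of the determinant. The sign is thus constant on vertices, and the claim follows by multilinearity.

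If any $n$ of $y_0,\ldots,y_n$ are linearly independent, then these points capture $0$ exactly when the numbers $(-1)^i\det(y_j)_{j\neq i}$ all have the same sign. Consequently, if any $n$ of $n+1$ polytopes form a regular list and one transversal captures $0$, then the polytopes surround $0$. Two random points share a cluster with probability $O(1/K)$. For large $K$, this proves (b) when $z\neq 0$. When $z=0$, it suffices that $\by$ has a type.

For (a), call a tuple of points \emph{good} if their clusters are distinct and any $n$ of their polytopes form a regular list. Draw $Z\in X^{s(\alpha)}$ and $\bv\in X^{n+1}$ independently and uniformly. For large $K$, the tuple $(Z,\bv)$ is good with probability at least $1-\zeta/2$. By Lemma~\ref{sample}, we can fix $Z$ that captures $0$ and for which $(Z,\bv)$ is good with probability at least $1-\zeta$. Choose $n+1$ entries of $Z$ that capture $0$. Their type lies in $\cT(0)$; let $\cG(0)$ be its component.

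Suppose that $(Z,\bv)$ is good and $\bv$ captures $0$. Consider the polytope
$$\Big\{\lambda\geq 0~\Big|~\sum_y\lambda_y y=0,\ \sum_y\lambda_y=1\Big\},$$
where $y$ ranges over the entries of $(Z,\bv)$. Any $n$ entries are linearly independent. So the supports of the vertices are exactly the $(n+1)$-subsets that capture $0$, and their types lie in $\cT(0)$. As there are $n+1$ equations, every edge is supported on at most $n+2$ entries, so its endpoints have adjacent types. The graph of a polytope is connected. Hence the type of $\bv$ lies in $\cG(0)$.
\end{proof}

We next show that a fractional arrangement is enough to produce a band. For weights $w:X^{n+1}\to[0,\infty)$, define the \emph{load} of $z\in X$ as $\sum_{i=0}^n\sum_{\bv:\,v_i=z}w(\bv)$.

\begin{lemma}
\label{order}
For all $n$ and $K$ there is $L$ with the following property. Let $X$ have at most $K$ clusters, and let $\cH\subseteq\cT(c)$ be nonempty and connected. Let $\eta>0$, and let $w$ have total weight $m\in\NN$ and satisfy:
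\begin{enumerate}[leftmargin=26pt]
\item[(W1)] every point has load at most $1$,
\item[(W2)] for every $T\in\cH$, the tuples of type $T$ have total weight at least $\eta m$, and
\item[(W3)] if $w(z,\by)>0$, then $\by$ has a type $\tau$ that is a ridge of a block in $\cH$, and $c\in C_{z,\tau}$.
\end{enumerate}
Then $X$ contains a band of length $m$ and width $\eta m/L-1$ around $c$.
\end{lemma}
\begin{proof}
Since $\cH$ is connected, there is a sequence
$$T_1,\tau_1,T_2,\ldots,\tau_{L-1},T_L$$
of blocks $T_l\in\cH$ and ridges $\tau_l\subseteq T_l\cap T_{l+1}$ in which every ridge of every block of $\cH$ occurs. We allow $T_l=T_{l+1}$, so $L\geq 2$ may be fixed in terms of $n$ and $K$. Assign the rows $0,\ldots,n$ bijectively to the clusters of each $T_l$ in turn, in such a way that the assignments for $T_l$ and $T_{l+1}$ agree on $\tau_l$.

Let $b=\eta m/L$. By (W2) and (W3), we can split $w$ into nonnegative parts
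$$w=w_1+w_1'+w_2+\cdots+w_{L-1}'+w_L,$$
where $w_l$ has total weight $b$ and is supported on tuples of type $T_l$, and $w_l'$ is supported on tuples $(z,\by)$ with $\by$ of type $\tau_l$.

Lay these parts along $[0,m)$ in the displayed order, giving each tuple of each part a half-open interval whose length is its weight. On this interval, place the entries of the tuple in the rows assigned to their clusters for $T_l$. The exception is the entry $z$ of a tuple of $w_l'$, which goes in the row not used by $\tau_l$. This defines step functions $g_0,\ldots,g_n:[0,m)\to X$, one for each row.

Let $J_l$ be the interval occupied by $w_l$, $w_l'$, and $w_{l+1}$. On $J_l$, each of the $n$ rows of $\tau_l$ stays in its own cluster. The remaining row only takes values $z$ with $c\in C_{z,\tau_l}$. Hence $g_0(J_l),\ldots,g_n(J_l)$ surround $c$. Consecutive intervals $J_l$ overlap in length $b$, so every half-open subinterval $[s,s')$ of $[0,m)$ of length at most $b$ lies in some $J_l$.

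Form a bipartite graph between positions $(i,j)$ and points $z\in X$, weighting each pair by the length of $g_i^{-1}(z)\cap[j-1,j)$. Each position has total weight $1$. By (W1), each point has total weight at most $1$. Hall's theorem therefore gives distinct points $v_{i,j}\in g_i([j-1,j))$. The intervals of columns at most $b-1$ apart lie in a common $J_l$, so these points form the required band.
\end{proof}

We can now prove our main geometric result.

\begin{theorem}
\label{band}
For every $n$ there is $\beta>0$ such that, for every $m\in\NN$, any $(n+1)m$ distinct points in $\RR^n$ can be arranged as a band of length $m$ and width $\beta m$ around some point.
\end{theorem}
\begin{proof}
Let $X$ be the set of points. Tverberg's theorem \cite{Tve66} states that any $(n+1)(m-1)+1$ points split into $m$ parts that capture a common point. By Carath\'eodory's theorem, we can reduce each part to at most $n+1$ points, and then fill the parts with the unused points of $X$. This proves the assertion when $\beta m<1$. By decreasing $\beta$, we may thus assume that $m$ is large in terms of $n$. We may also assume that $X$ is in general position. Indeed, along a sequence of perturbations tending to $X$, some arrangement occurs infinitely often, and the corresponding centers have a limit point.

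Set
$$\gamma_1=\gamma\Big(\frac1{n+1}\Big),\qquad \kappa=\frac{\gamma_1}{2(n+1)},\qquad \Lambda=\frac{n+1}{\kappa},$$
and $\alpha=1/((n+1)\Lambda)$. Choose $\zeta>0$ with $2\zeta<\gamma(\alpha)$ and $2\Lambda^{n+1}\zeta\leq\kappa$, and apply Lemma~\ref{clusters}. Let $Q$ be the set of points of $\mu$-depth at least $\alpha$. It is the intersection of the convex hulls of all subsets of $X$ of measure greater than $1-\alpha$, so it is compact and convex. It contains every centerpoint of $\mu$.

We need weights for which every load is exactly $1$. We first define a function on tuples that varies continuously with $c\in Q$, and then rescale it by a fixed-point argument.

\emph{Step 1: The components $\cG(c)$.} Fix $c\in Q$. We claim that
\begin{equation}
\label{usc}
\cG(c')\subseteq\cG(c)\quad\textrm{for all $c'\in Q$ close enough to $c$.}
\end{equation}
The sets $C_T$ are closed, so $\cT(c')\subseteq\cT(c)$ for $c'$ near $c$. The tuples with type in $\cG(c')$ then all capture $c$. Their measure is at least $\gamma(\alpha)-\zeta>\zeta$, so one of them has type in $\cG(c)$. Since $\cG(c')$ is connected, \eqref{usc} follows.

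\emph{Step 2: A continuous cutoff.} Consider the finite family of all sets $C_T$ and $C_{z,\tau}$ with $z\in X$. There is $\delta>0$ such that, for every $c\in Q$, the members at distance less than $\delta$ from $c$ have a common point. Indeed, for any nonempty members with no common point, the largest of their distances from $c$ is a positive continuous function on $Q$. Put
$$d_T(c)=\min\big(1,\dist(c,C_T)/\delta\big),$$
and define $d_{z,\tau}(c)$ from $C_{z,\tau}$ in the same way. For an empty set, the value is $1$.

Define the \emph{cost} at $c$ of a walk $T_0,\ldots,T_k$ in the connected graph of all blocks as
$$\max_{0\leq j\leq k}2^{k-j}d_{T_j}(c).$$
Let $r_c(T_0,T)$ be the least cost of a walk from $T_0$ to $T$. Deleting a closed subwalk does not increase the cost. So this is a minimum over finitely many paths, and it is continuous in $c$.

Prepending blocks $T'$ with $d_{T'}(c)=0$ does not change the cost. Hence $r_c(T_0,T)$ has the same value for all $T_0\in\cG(c)$; call it $r_c(T)$. By \eqref{usc}, for $c'$ near $c$ we can compute $r_c(T)$ and $r_{c'}(T)$ from a common starting block. There are finitely many blocks, so $r_c(T)$ is continuous on $Q$.

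For a ridge $\tau$, let $r_c(\tau)=2\min_{T\supset\tau}r_c(T)$. If $z\in X$ and $\by\in X^n$ has type $\tau$, define
$$\psi_c(z,\by)=\max\big(0,\,1-\max(r_c(\tau),d_{z,\tau}(c))\big).$$
If $\by$ has no type, let $\psi_c(z,\by)=0$. Then $\psi_c:X^{n+1}\to[0,1]$ is continuous in $c$. It equals $1$ whenever $\tau$ is a ridge of a block in $\cG(c)$ and $c\in C_{z,\tau}$.

\emph{Step 3: Equalizing the loads.} Let $\cP$ be the set of probability measures $\nu$ on $X$ with $\Lambda^{-1}\mu\leq\nu\leq\Lambda\mu$. For $(c,\nu)\in Q\times\cP$ and $z\in X$, let
$$D(z)=\sum_{i=0}^n\EE\big[\psi_c(\bv)~\big|~v_i=z\big]\leq n+1,$$
where $\bv$ has distribution $\nu^{n+1}$. Let $\nu'$ be the probability measure proportional to $1/\max(\kappa,D(z))$. Any two of its values have ratio at most $\Lambda$, so $\nu'\in\cP$. It depends continuously on $(c,\nu)$.

The centerpoints of $\nu\in\cP$ form a nonempty convex subset of $Q$, since $\mu\geq\nu/\Lambda$. They are the points that lie in $\conv X'$ for every $X'\subseteq X$ with $\nu(X')>n/(n+1)$. This description shows that the set of centerpoints has a closed graph as a function of $\nu$. Kakutani's theorem \cite{Kak41} states that a map from a nonempty compact convex subset of a Euclidean space to its nonempty convex subsets has a fixed point if its graph is closed. Applied on $Q\times\cP$, it gives $(c,\nu)$ such that $c$ is a centerpoint of $\nu$ and $\nu'=\nu$. We fix this pair.

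We claim that $D(z)\geq\kappa$ for every $z\in X$. By Lemmas~\ref{sample} and~\ref{clusters}(a), a $\nu^{n+1}$-random tuple has type in $\cG(c)$ with probability at least $\gamma_1-\Lambda^{n+1}\zeta$. Such a tuple spans a simplex containing $c$, and some $n$ of its entries capture $c$ together with $z$. If $z\neq c$, take a facet through which the ray from $z$ through $c$ leaves the simplex; if $z=c$, take any facet. Thus, with probability at least $(\gamma_1-\Lambda^{n+1}\zeta)/(n+1)$, the type of a $\nu^n$-random $\by$ is a ridge of a block in $\cG(c)$ and $(z,\by)$ captures $c$. By Lemma~\ref{clusters}(b),
\begin{equation*}
\begin{split}
D(z)&\geq\Pr\big(\psi_c(z,\by)=1\big)\\
&\geq\frac{\gamma_1-\Lambda^{n+1}\zeta}{n+1}-\Lambda^n\zeta\geq\kappa.
\end{split}
\end{equation*}

Since $\nu'=\nu$, the product $\nu(z)D(z)$ now has the same value $\omega>0$ for all $z$. Summing over $z$ gives $\omega\leq(n+1)/|X|=1/m$. Define
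$$w(\bv)=\omega^{-1}\psi_c(\bv)\,\nu(v_0)\cdots\nu(v_n).$$
The load of $z$ is $\nu(z)D(z)/\omega=1$. Hence (W1) holds, and the total weight is $|X|/(n+1)=m$.

\emph{Step 4: Connecting the support.} By the choice of $\delta$, some point $c^*$ lies in every $C_T$ with $d_T(c)<1$ and in every $C_{z,\tau}$ with $d_{z,\tau}(c)<1$. Let
$$\cH=\{T~|~r_c(T)<1/2\}.$$
Since $d_T(c)\leq r_c(T)$, we have $\cG(c)\subseteq\cH\subseteq\cT(c^*)$. If $w(z,\by)>0$, then $\by$ has a type $\tau$ with $r_c(\tau)<1$ and $d_{z,\tau}(c)<1$. This gives (W3) for $c^*$.

Let $T\in\cH\setminus\cG(c)$, and let $T'$ precede $T$ on a cheapest walk from $\cG(c)$. Removing the last step at least halves the cost, so $r_c(T')<1/4$. In the same way the whole walk lies in $\cH$, so $\cH$ is connected. Moreover, the ridge $\tau=T\cap T'$ has $r_c(\tau)<1/2$. For $T\in\cG(c)$, every ridge $\tau\subset T$ has this property.

Take any $T\in\cH$ and such a ridge $\tau$. For $z$ in the cluster of $T$ outside $\tau$, we have $C_{z,\tau}\supseteq C_T$, so $d_{z,\tau}(c)<1/2$. Therefore $\psi_c(z,\by)\geq 1/2$ for all such $z$ and all $\by$ of type $\tau$. Every cluster has $\nu$-measure at least $1/(\Lambda K)$, and $\omega^{-1}\geq m$. Hence (W2) holds with $\eta=\frac12(\Lambda K)^{-(n+1)}$.

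Lemma~\ref{order} gives a band around $c^*$ of width $\eta m/L-1$, which is at least $\eta m/(2L)$ for large $m$. The constants $\eta$ and $L$ depend only on $n$, and in particular not on $\delta$.
\end{proof}

\section{Resilient Designs}
\label{des}

We return to the notation of Section~\ref{probsta}. The first design theorem assumes nothing about the geometry of $\cU$. It does not use integrality either.

\begin{theorem}
\label{main}
For every $n$ there are $N_0$ and $R$ with the following property. Let $q_1,\ldots,q_p\geq n+1$, and let $\cU$ be any set of $N=q_1\cdots q_p\geq N_0$ points in $\RR^n$. Then there is $c\in\conv\cU$ such that the USCP has a solution with velocity $c$ and
$$S=x(0)+R(\conv\cU-c).$$
In particular, $\cU$ can be arranged in a $q_1\times\cdots\times q_p$ array in which every axis-parallel line captures $c$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{band} to any $(n+1)m\leq N$ points of $\cU$, and then apply Theorem~\ref{reduce}. The last assertion follows from Proposition~\ref{policy}(a).
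\end{proof}

Velocity zero requires an assumption, since all inputs could point into an open halfspace. We use the parameter introduced in \cite{BOT}. For a finite nonempty $\hat S\subseteq\ZZ^n$, let $G_{\hat S}$ be the directed graph on $\hat S$ with an edge $(x,y)$ whenever $y-x\in\cU$.

If the USCP is solvable with $c=0$ and bounded $S$, then the reachable states form a set $\hat S$ with $\mindeg(G_{\hat S})\geq m$, because actuator $p$ has $m$ disjoint lines. This is the necessary condition of \cite{BOT}. For large $N$, a constant multiple of it is sufficient.

\begin{theorem}
\label{zero}
For all $n$ and $\varepsilon>0$ there are $N_0$ and $R$ with the following property. If $N\geq N_0$ and
$$\mindeg(G_{\hat S})\geq(n+\varepsilon)m$$
for some finite nonempty $\hat S\subseteq\ZZ^n$, then the USCP has a solution with $c=0$ and $S=x(0)+R\conv(\hat S-\hat S)$.
\end{theorem}
\begin{proof}
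All constants below depend only on $n$ and $\varepsilon$, and $m\geq\sqrt{N_0}$ is large. The hypothesis gives $N>nm$, so $q\geq n+1$. Let $Y=(\cU\cap(\hat S-\hat S))\setminus\{0\}$. By Theorem~\ref{reduce}, it suffices to find in $Y$ a band of length $m$ and width $\beta m$ around $0$, for a constant $\beta>0$.

For a finite set $B$, write $f_B(\theta)=|\{y\in B~|~\theta\cdot y>0\}|$. Call $\theta$ \emph{generic} if it is orthogonal to no element of $Y$. Put $\rho=\varepsilon/4$. Counting the edges that leave a vertex $x\in\hat S$ with least $\theta\cdot x$, we obtain
$$f_Y(\theta)\geq(n+\varepsilon)m-1\geq(n+3\rho)m$$
for all generic $\theta$.

\emph{Step 1: Reduction to $O(m)$ inputs.} We find $Y'\subseteq Y$ with $|Y'|=O(m)$ and $f_{Y'}\geq(n+2\rho)m$ on generic directions. Let $\xi=\rho/(n+3)$. Suppose that $|Y'|=O(m)$ and $f_{Y'}\geq h$ on generic directions, where $h\leq(n+2\rho)m$. We show how to raise the bound to $h+\xi m$ by adding $O(m)$ points. Starting from $Y'=\emptyset$, a constant number of such rounds suffices.

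By the $\varepsilon$-net theorem, there is $Z\subseteq Y'$ of constant size that meets every double wedge $\{y~|~(\theta\cdot y)(\theta'\cdot y)<0\}$ containing at least $\xi m$ points of $Y'$. The hyperplanes $z^\perp$, $z\in Z$, cut $\RR^n$ into $O(1)$ open convex cones. Over the generic directions of each cone, $f_{Y'}$ varies by less than $\xi m$.

Consider a cone $\Omega$ in which $f_{Y'}(\theta)<h+\xi m$ for some generic $\theta$. For all generic directions in $\Omega$,
$$f_{Y\setminus Y'}>(\rho-2\xi)m=(n+1)\xi m.$$
The open convex sets $\Omega$ and $\{\theta~|~\theta\cdot y<0\}$, $y\in Y\setminus Y'$, thus have empty intersection. By Helly's theorem, there are at most $n+1$ points of $Y\setminus Y'$ such that every generic $\theta\in\Omega$ is positive on one of them. Remove these points and repeat. The displayed inequality permits $\lfloor\xi m\rfloor+1$ selections. They give $O(m)$ points whose addition raises $f_{Y'}$ by at least $\xi m$ on the generic directions of $\Omega$. Adding the union of these sets over all such cones completes the round.

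Fix the final set $Y'$ and a constant $M$ with $|Y'|\leq Mm$.

\emph{Step 2: Reduction to general position.} For $\sigma>0$, let $X=\{y+\sigma\Gamma_y y~|~y\in Y'\}$, where the $\Gamma_y$ are independent copies of an $n\times n$ matrix $\Gamma$ with independent standard Gaussian entries. Almost surely these points are distinct and $X\cup\{0\}$ is in general position. For every fixed $\theta\neq 0$,
$$\EE f_X(\theta)=\EE f_{Y'}(\theta+\sigma\Gamma^{\top}\theta)\geq(n+2\rho)m,$$
because $\theta+\sigma\Gamma^{\top}\theta$ is almost surely generic.

Condition on any $n-1$ of the points, and let $\theta$ be a unit normal to their span. The other points remain independent, so Hoeffding's inequality gives
$$\Pr\big(f_X(\theta)<(n+\rho)m\big)\leq e^{-2(\rho m-n)^2/(Mm)}.$$
There are at most $2(Mm)^{n-1}$ such normals. Hence, with probability at least $1/2$, they all satisfy
\begin{equation}
\label{deep}
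f_X(\theta)\geq(n+\rho)m.
\end{equation}
In that case \eqref{deep} holds for every $\theta$ orthogonal to no point of $X$. Indeed, the closed cell containing $\theta$ in the arrangement $\{v^\perp~|~v\in X\}$ has an extreme ray spanned by one of these normals $\theta'$, and $f_X(\theta)\geq f_X(\theta')$.

Letting $\sigma\to 0$, we obtain such sets $X$ arbitrarily close to $Y'$. There are finitely many arrangements, and capturing $0$ is a closed condition. It is therefore enough to find the band in each such $X$.

\emph{Step 3: Choosing the weights.} Let $\alpha=\rho/M$. Every closed halfspace containing $0$ contains $\{v\in X~|~\theta\cdot v>0\}$ for some $\theta$ orthogonal to no point of $X$. So $0$ has $\mu$-depth at least $\alpha$ by \eqref{deep}. Apply Lemma~\ref{clusters} with $\zeta=\gamma(\alpha)\alpha^{n+1}/2$, and put $\cH=\cG(0)$ and $\eta=K^{-(n+1)}$.

Let $w_0$ spread weight $\eta m$ evenly over the tuples of each type in $\cH$. Its total weight is at most $m$. Its loads are at most $K^n\eta m\cdot K/|X|\leq 1$. Among all $w\geq w_0$ that are supported on tuples with type in $\cH$, have loads at most $1$, and have total weight at most $m$, choose one of greatest total weight.

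Suppose that its total weight is less than $m$, and let $X'$ consist of the points of load less than $1$. A halfspace $\{v~|~\theta\cdot v>0\}$ contains at most $n$ entries of any tuple that captures $0$. Its total load is thus at most $nm$. By \eqref{deep}, $f_{X'}(\theta)\geq\rho m$ for all $\theta$ orthogonal to no point of $X$. Hence $\mu(X')\geq\alpha$, and $0$ has depth at least $\alpha$ for the uniform measure on $X'$.

By Lemma~\ref{sample}, the tuples from $X'$ that capture $0$ have $\mu^{n+1}$-measure at least $\gamma(\alpha)\alpha^{n+1}>\zeta$. One of them has type in $\cH$, and its weight can be increased, a contradiction. Thus $w$ has total weight $m$. It satisfies (W1)--(W3), and Lemma~\ref{order} gives the band.
\end{proof}

For instance, if $x(0)=0$ and $\hat S\subseteq[-k,k]^n$, the state stays in $[-2Rk,2Rk]^n$, whatever the number of actuators. Compared with the sufficient condition of \cite{BOT}, the factor $\ln(m|\hat S|)$ becomes $n+\varepsilon$, and all survivors are handled at once. In exchange, $N$ must be large and the safe set is enlarged, whereas \cite{BOT} keeps the state in $\hat S$ itself.

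\section{Examples}
\label{exams}

\subsection{Too Few Settings}

The usual dimension count for Tverberg partitions shows that the number $n+1$ in Theorem~\ref{main} is optimal.

\begin{proposition}
\label{few}
Let $q\leq n$ and $N\geq n(n+1)$. There is $\cU\subseteq\ZZ^n$ with $|\cU|=N$ such that, for every design, velocity, and bounded $S$, Player~1 wins Game~\ref{gm} using only lines of actuator $p$.
\end{proposition}
\begin{proof}
Consider $n+1$ disjoint $n$-element sets of points. For each set, form by cofactors the coefficient vector in $\RR^{n+1}$ of a hyperplane through it. If the affine hulls of the sets share a point $c$, then $(c,1)$ is orthogonal to all these vectors, so their determinant vanishes. This determinant is a nonzero polynomial in the points, as one sees by placing the sets in the facets of a simplex. We can therefore choose $N$ distinct integer points for which none of the finitely many determinants vanishes.

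Actuator $p$ has $m\geq n+1$ disjoint lines. The images of any $n+1$ of them extend to disjoint $n$-element subsets of $\cU$, so they capture no common point. Now apply Proposition~\ref{policy}(a).
\end{proof}

\subsection{Opposite Inputs}

With a known survivor, a pair of opposite inputs is enough to serve a line. However, two inputs share at most one line. The next example uses this to bound the coefficient in Theorem~\ref{zero} from below.

\begin{proposition}
\label{price}
Let $n\geq 2$, $q_1=\cdots=q_p\geq n$, and $x(0)=0$. For every positive integer $k<nm/(2+n/p)$, there are $\cU\subseteq\ZZ^n$ with $|\cU|=N$ and a finite $\hat S\ni 0$ with $\mindeg(G_{\hat S})\geq k$, such that the USCP with $c=0$ has no solution for any bounded $S$.
\end{proposition}
\begin{proof}
Choose $y_1,\ldots,y_k\in\ZZ^{n-1}\times\{0\}$ so that any $n-1$ or fewer of them are linearly independent and the $2k$ vectors $\pm y_j$ are distinct. Let $\cU$ consist of these $2k<N$ vectors and of $N-2k$ vectors with positive last coordinate. Let $\hat S$ be the set of subset sums of the $y_j$. At every state of $\hat S$ and for every $j$, one of $\pm y_j$ leads into $\hat S$. Hence $\mindeg(G_{\hat S})\geq k$.

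Suppose that the image of every line of some design captures $0$. The vectors with positive last coordinate cannot take part in such a convex combination. So every line carries either an opposite pair or at least $n$ of the vectors $\pm y_j$. At most $k$ lines carry an opposite pair, and some actuator has at most $k/p$ of these lines. Counting the inputs on its other lines gives $2k\geq n(m-k/p)$, contrary to the choice of $k$. The result follows from Proposition~\ref{policy}(a).
\end{proof}

Letting $p\to\infty$ shows that Theorem~\ref{zero} fails for every coefficient below $n/2$. For $n\geq 3$ and large $p$, we can take $k=m$. Putting one opposite pair in each class then solves the FPCP within $\hat S$, while the USCP with $c=0$ has no solution in any bounded set. So when the velocity is prescribed, not knowing the survivor does have a cost.

\section{Conclusion and Future Work}
\label{conc}

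For large systems of the form \eqref{dyn}, $n+1$ settings per actuator are exactly what is needed for every input set to admit a design that tracks some constant velocity with one surviving actuator. The threshold is the same whether the survivor is known in advance or chosen by an adversary at every step. The underlying reason is that a Tverberg partition into simplices can be chosen and ordered so that linearly many neighboring simplices may exchange corresponding vertices freely.

Several questions remain. Our constants are very large, and the proof of Theorem~\ref{band} does not give an efficient algorithm. We do not know whether the array assertion of Theorem~\ref{main} needs the assumption $N\geq N_0$. The first case is whether any $(n+1)^2$ points in $\RR^n$ can be arranged in a square whose rows and columns all capture one point. For velocity zero and $n\geq 2$, the best coefficient in Theorem~\ref{zero} lies between $n/2$ and $n$, and we have not determined it. Finally, if several actuators are guaranteed to survive, lines are replaced by subarrays, and fewer settings per actuator may suffice.

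\end{document}
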